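# Reweighting versus Retraining: One Convex Regularizer for All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularizer learned for Gaussian denoising is commonly moved to another noise level by changing its weight. We determine how much this can lose against retraining. For every signal distribution of finite variance, in every dimension $N$, we construct one convex regularizer that, with weight $\sigma$, matches the best nonexpansive denoiser at every noise level $\sigma$, up to a universal factor and an additive $O(\sigma^2)$. Only weights comparable to $\sigma$ have this property. The Bayesian weight $\sigma^2$ loses a factor of order $(\sigma_{\max}/\sigma_{\min})^2$, even if the regularizer is trained jointly on all levels. For pointwise nonlinearities, we give an explicit potential with factor $16$ and no additive term. Convexity cannot be relaxed: for every modulus of weak convexity in $(0,1)$ and any two noise levels, the worst-case loss with freely chosen weights is of order $\sqrt N$.

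## 1 Introduction

Variational denoisers combine a regularizer, which describes the signal, with a weight, which accounts for the noise. This division is especially useful when the regularizer is learned, because training is expensive and changing a weight is free.

Unser, Goujon, and Ducotterd [1] learn pointwise nonlinearities that are proximal operators of convex or weakly convex potentials. Their Proposition 4 gives the nonlinearity of the reweighted potential $\lambda\phi$ in closed form. As in [2], they propose to pass from noise level $\sigma_1$ to $\sigma_2$ by taking $\lambda=\sigma_2^2/\sigma_1^2$. This rule is exact for Gaussian signals. We ask how close it, or any other reweighting, can come to retraining for general signals.

Previous work gives partial answers. At a fixed noise level, the posterior mean is a proximal operator [3]. Liu [4] proved that, for a nondegenerate compactly supported prior, no regularizer with weight $\sigma^2$ reproduces the posterior mean at two levels. He also obtained positive, prior-dependent lower bounds on the excess error, which leave its worst-case size open. Weights proportional to $\sigma$ are classical for sparse signals [5, 6] and in the analysis of a given convex penalty [7]. For weakly convex regularizers, a single adjustable weight was reported to be insufficient in practice [8, Section 3.2]. To our knowledge, no earlier result compares one regularizer with retraining at all noise levels for an arbitrary distribution.

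Our contributions are the following.

1. One convex regularizer with weight $\sigma$ competes, at every noise level, with the best nonexpansive denoiser for that level. The constant depends on neither the distribution, the dimension, nor the noise range (Theorem 1).
2. For every weight schedule $\lambda(\sigma)$, the worst-case loss is the squared ratio of the largest to the smallest value of $\lambda(\sigma)/\sigma$, up to a universal constant (Theorem 2).
3. Under weak convexity, no weights give a bounded loss, even for scalar signals and two close noise levels (Proposition 5). In dimension $N$, the loss for two levels has order $\sqrt N$ (Theorem 3).

Several ingredients are borrowed. Optimal transport has been used for denoising in [9, 10], and the map that sends the noisy observation to a Gaussian appears in [11]. Our regularizer is an entropic transport potential [12], modified to have several temperatures. Its analysis rests on a Gaussian inequality in the spirit of Maurey [13], which we prove by McCann's interpolation method [14]. Noise levels are combined through summable weights, as in model selection [15].

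Section 2 contains the notation and two preparatory results. We construct the regularizer in Section 3 and treat scalar potentials in Section 4. Section 5 establishes the limits of reweighting. The external results that we use are stated in the appendix.

## 2 Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|W\|=(\mathbb E|W|^2)^{1/2}$. The signal $X\in\mathbb R^N$ satisfies $\|X\|<\infty$. The noise $Z$ is independent of $X$ and has the standard Gaussian law $\gamma$.

All regularizers are proper and lower semicontinuous. We call $R$ *$\beta$-weakly convex* if $R+\frac\beta2|\cdot|^2$ is convex. For $\lambda\beta<1$, the map
$$\operatorname{prox}_{\lambda R}(y)=\arg\min_x\ \tfrac12|x-y|^2+\lambda R(x)$$
is $(1-\lambda\beta)^{-1}$-Lipschitz. Its value $x$ is characterized by $(y-x)/\lambda\in\partial R(x)$. Subgradients $p\in\partial R(x)$ and $p'\in\partial R(x')$ satisfy
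$$\langle x-x',p-p'\rangle\ge-\beta|x-x'|^2. \tag{1}$$
If $R$ is convex, then $\operatorname{prox}_{\lambda R}$ and $\mathrm{Id}-\operatorname{prox}_{\lambda R}$ are both nonexpansive.

The error at noise level $\sigma$ and weight $\lambda$ is
$$\mathcal E(R;\sigma,\lambda)=\|\operatorname{prox}_{\lambda R}(X+\sigma Z)-X\|^2 .$$
We use two benchmarks for retraining:
$$r(\sigma)=\inf_{D\ \text{nonexpansive}}\|D(X+\sigma Z)-X\|^2,\qquad r_\rho(\sigma)=\inf_{R\ \rho\text{-weakly convex}}\mathcal E(R;\sigma,1).$$
Both are at most $N\sigma^2$. The first covers all convex regularizers and all 1-Lipschitz networks.

### 2.1 Dependence on the Weight

Let $d_\lambda(x,z)=|\operatorname{prox}_{\lambda R}(x+\lambda z)-x|$. We need the following elementary properties of resolvents.

**Proposition 1.** *Let $0<\lambda<\lambda'$.*

1. *If $\lambda'R$ is $\rho$-weakly convex with $\rho<1$, then $d_\lambda\le d_{\lambda'}$.*
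2. *If $R$ is convex, then $d_{\lambda'}/\lambda'\le d_\lambda/\lambda$, and $d_\lambda$ is 1-Lipschitz in $x$.*

*Proof.* Write the two proximal points as $x+\lambda u$ and $x+\lambda'u'$, with subgradients $z-u$ and $z-u'$. With $\beta=1/\lambda'$, inequality (1) reduces to $\langle\lambda'u'-\lambda u,u\rangle\ge0$, so $\lambda|u|\le\lambda'|u'|$. With $\beta=0$, it reads $(\lambda'-\lambda)\langle u',u-u'\rangle\ge\lambda|u-u'|^2$, so $|u'|\le|u|$. The last claim holds because $\mathrm{Id}-\operatorname{prox}_{\lambda R}$ is nonexpansive. ∎

### 2.2 A Reference Denoiser for One Noise Level

Let $Y=X+Z$. The negative log-density of $Y$ is smooth, with Hessian $\mathrm I-\operatorname{Cov}(X|Y)\preceq\mathrm I$. By Fact A, there is a smooth gradient diffeomorphism $S$ with $0\prec\nabla S\preceq\mathrm I$ and $S(Y)\sim\gamma$. By Fact B, $\mathrm{Id}-S=\operatorname{prox}_\psi$ for some convex $\psi$.

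**Proposition 2 (Denoiser with a Gaussian residual).** *The error $e=\operatorname{prox}_\psi(Y)-X=Z-S(Y)$ satisfies*
$$\|e\|^2=2\,\mathbb E\langle e,Z\rangle\le4\,r(1).$$

*Proof.* The equality follows from $\|S(Y)\|=\|Z\|$.

Let $D$ be nonexpansive and put $F=\mathrm{Id}-D$. The symmetric part of $\nabla F$ is positive semidefinite, while $\nabla(S^{-1})$ is symmetric and dominates $\mathrm I$. Hence, almost everywhere,
$$\operatorname{div}(F\circ S^{-1})\ge(\operatorname{div}F)\circ S^{-1}\ge0.$$
Since $F\circ S^{-1}\in L_2(\gamma)$, Gaussian integration by parts with smooth cutoffs, followed by Fatou's lemma, gives
$$\mathbb E\langle S(Y),F(Y)\rangle\ge\mathbb E\operatorname{div}F(Y)=\mathbb E\langle Z,F(Y)\rangle .$$
Thus $\mathbb E\langle e,F(Y)\rangle\le0$. As $Z-F(Y)=D(Y)-X$, we obtain
$$\tfrac12\|e\|^2=\mathbb E\langle e,Z\rangle\le\mathbb E\langle e,D(Y)-X\rangle\le\|e\|\,\|D(Y)-X\|.\qquad∎$$

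## 3 A Universal Convex Regularizer

Proposition 2 produces a different potential at each noise level. Our main result replaces all of them by one.

**Theorem 1.** *Let $X$ be any random vector in $\mathbb R^N$ with $\|X\|<\infty$. There is a convex regularizer $R$ such that, for all $0<\sigma\le\lambda$,*
$$\mathcal E(R;\sigma,\lambda)\le150\,\frac{\lambda^2}{\sigma^2}\,\big(r(\sigma)+\sigma^2\big). \tag{2}$$
*In particular, $\mathcal E(R;\sigma,\sigma)\le150\,(r(\sigma)+\sigma^2)$ for every $\sigma>0$.*

The errors in (2) are summed over all $N$ coordinates. The added $\sigma^2$ is the noise variance of a single coordinate.

The proof divides Gaussian space into soft cells, one for each pair of a signal and a noise level. If the error at a signal is much larger than that of the reference denoiser, then its cell can be enlarged so that its measure grows exponentially. The enlarged cells of one noise level still have total measure at most one, and this bounds the error. We begin with the enlargement.

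**Proposition 3 (Expansion inequality).** *Suppose that we are given*

- *a smooth, convex, Lipschitz function $U:\mathbb R^N\to[0,\infty)$;*
- *a smooth gradient map $P$ with $0\preceq\nabla P\preceq\mathrm I$;*
- *a convex, lower-semicontinuous $V:\mathbb R^N\to[0,\infty]$ with $\mathbb EV(P(Z))<\infty$;*
- *a number $t\in[0,1]$.*

*Put $e=Z-P(Z)$, $v=tZ-\operatorname{prox}_U(tZ)$, and*
$$\widetilde U(y)=\inf\big\{U(g)+\tfrac32V(p):\ g+\tfrac32p=2y\big\}.$$
*Then*
$$\log\frac{\int \mathrm e^{-\widetilde U}\,\mathrm d\gamma}{\int \mathrm e^{-U}\,\mathrm d\gamma}\ \ge\ \tfrac15\|v\|^2-\tfrac9{16}\|e\|^2-\tfrac32\,\mathbb E\langle e,Z\rangle-\tfrac32\,\mathbb EV(P(Z)). \tag{3}$$

*Proof.* For $A\succ0$, let $\ell(A)=\operatorname{tr}A-N-\log\det A\ge0$.

*A matrix inequality.* We claim that, for $0\preceq B\preceq\mathrm I$,
$$\ell\big(\tfrac14A+\tfrac34B\big)\le\ell(A)+(\log4)\operatorname{tr}(\mathrm I-B). \tag{4}$$
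The left side is convex in $B$ and the right side is affine. It therefore suffices to treat an orthogonal projection $B$, say of rank $N-m$. Let $a_n$ be the eigenvalues of $BAB$ on the range of $B$. On that range, $BA^{-1}B\succeq(BAB)^{-1}$ by the Schur-complement formula. Using $\log(\frac14+\frac3{4a})\ge-\frac34\log a\ge\frac34(1-a)$, we get
$$\log\frac{\det(\frac14A+\frac34B)}{\det A}\ge-m\log4+\sum_n\log\Big(\frac14+\frac3{4a_n}\Big)\ge-m\log4+\tfrac34(\operatorname{tr}B-\operatorname{tr}A).$$
This is (4).

*Change of variables.* Let $F$ be a smooth gradient map with a bounded, positive-definite Jacobian, so that $F$ is injective. Substitute $y=F(z)$, apply Jensen's inequality, and use $\mathbb E\langle Z,F(Z)\rangle=\mathbb E\operatorname{tr}\nabla F(Z)$. For measurable $W\ge0$, this yields
$$-\log\int\mathrm e^{-W}\mathrm d\gamma\le\mathbb E\Big[W(F(Z))+\tfrac12|Z-F(Z)|^2+\ell(\nabla F(Z))\Big]. \tag{5}$$
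Let $T$ be the map of Fact A from $\gamma$ to the probability measure proportional to $\mathrm e^{-U}\gamma$. For $(W,F)=(U,T)$, the integrand in Jensen's inequality is constant and $T$ is onto. Hence (5) is then an equality with finite terms.

*Comparison.* Put $w=Z-T(Z)$ and $c=\mathbb E\operatorname{prox}_U(tZ)=-\mathbb Ev$. The vector $v$ is the gradient of $U$ at $\operatorname{prox}_U(tZ)$. It is also a monotone function of $Z$, so $\mathbb E\langle v,Z\rangle\ge0$. By convexity,
$$\mathbb EU(T(Z))-U(c)\ge\mathbb E\langle v,(1-t)Z-w+v\rangle\ge\|v\|^2-\|v\|\,\|w\|. \tag{6}$$
Now take $F=\frac14(T+c)+\frac34P$. The choice $g=\frac12(T+c)$, $p=P$ shows that
$$\widetilde U(F)\le\tfrac12U(T)+\tfrac12U(c)+\tfrac32V(P).$$
Moreover, $Z-F(Z)=\frac14(w+\mathbb Ev+3e)$ and $\mathbb E\operatorname{tr}(\mathrm I-\nabla P)=\mathbb E\langle e,Z\rangle\ge0$.

Subtract (5) for $(\widetilde U,F)$ from the equality for $(U,T)$, and use (4) and (6). With $a=\|v\|$ and $b=\|w\|$, the left side of (3) is at least
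$$\frac{a^2-ab+b^2}2-\frac{(a+b+3\|e\|)^2}{32}-(\log4)\,\mathbb E\langle e,Z\rangle-\tfrac32\mathbb EV(P(Z)).$$
The first two terms together are at least
$$\frac{(a+b)^2}{16}+\frac{3(a-b)^2}8-\frac9{16}\|e\|^2\ \ge\ \frac3{14}a^2-\frac9{16}\|e\|^2 .$$
Since $\frac3{14}>\frac15$ and $\log4<\frac32$, this proves (3). ∎

*Proof of Theorem 1.* Until Step 5, we assume that $X$ takes finitely many values $x$, with probabilities $\mu(x)>0$, and that $\sigma$ ranges over a finite set.

*Step 1: Representative levels.* Assign $\sigma$ to class $j\ge1$ if
$$2^{j-1}\le1+r(\sigma)/\sigma^2<2^j.$$
For each nonempty class, let $\sigma_j$ be its smallest element. Choose weights $\omega_j\ge2^{-j}$ for these classes that sum to one.

Apply Proposition 2 to $X/\sigma_j$ to obtain $S_j$ and $\psi_j$. For each pair $i=(j,x)$, define
$$P_i(z)=S_j(x/\sigma_j+z),\qquad e_i=Z-P_i(Z),\qquad a_i=x+\sigma_j\mathbb Ee_i,\qquad\pi_i=\omega_j\mu(x),$$
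and write $\sigma_i=\sigma_j$. Then
$$k_j:=\sum_x\mu(x)\|e_i\|^2=2\sum_x\mu(x)\,\mathbb E\langle e_i,Z\rangle\le4\,\frac{r(\sigma_j)}{\sigma_j^2}<4\cdot2^j. \tag{7}$$

*Step 2: The regularizer.* Given real numbers $f_i$, define $h(g)$ as the unique solution of
$$\sum_i\mathrm e^{-U_i(g)}=1,\qquad U_i(g)=\frac{h(g)+f_i-\langle a_i,g\rangle}{\sigma_i}. \tag{8}$$
The epigraph of $h$ is the convex set $\{(g,s):\sum_i\mathrm e^{(\langle a_i,g\rangle-f_i-s)/\sigma_i}\le1\}$. By the implicit-function theorem, $h$ is smooth and $\nabla h$ is a convex combination of the $a_i$. Each $U_i$ is therefore smooth, convex, Lipschitz, and nonnegative.

We can choose $f$ so that
$$\int\mathrm e^{-U_i}\,\mathrm d\gamma=\pi_i\quad\text{for all }i. \tag{9}$$
To see this, consider
$$J(f)=\sum_i\pi_if_i+\mathbb E\min_s\Big(s+\sum_i\sigma_i\,\mathrm e^{(\langle a_i,Z\rangle-f_i-s)/\sigma_i}\Big).$$
The inner minimum is attained at $s=h(Z)$ and is at least $\langle a_i,Z\rangle-f_i$ for every $i$. Hence $J(f)\ge\sum_i\pi_i(f_i-\min f)$. Since $J$ is continuous and is unchanged when a constant is added to $f$, it has a minimizer. Its partial derivatives are $\pi_i-\int\mathrm e^{-U_i}\mathrm d\gamma$, which gives (9).

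We take $R=h^*$, the convex conjugate of $h$. If $g=\operatorname{prox}_{U_i}(z)$, then $\nabla h(g)+\sigma_ig=a_i+\sigma_iz$. Therefore $\nabla h(g)=\operatorname{prox}_{\sigma_iR}(a_i+\sigma_iz)$, and
$$d_{\sigma_i}(a_i,z)=\sigma_i\,|z-\operatorname{prox}_{U_i}(z)|. \tag{10}$$

*Step 3: The enlarged cells.* Fix $j$. For $i=(j,x)$, let
$$V_i(p)=\psi_j(a_i/\sigma_j)+\psi_j^*(p)-\langle a_i/\sigma_j,p\rangle\ge0.$$
The random point $x/\sigma_j+e_i$ has mean $a_i/\sigma_j$, and $P_i(Z)$ is a subgradient of $\psi_j$ there. The value of $\psi_j$ at this point is integrable, because it is a Moreau envelope minus $\frac12|P_i(Z)|^2$. Fenchel's equality and Jensen's inequality give
$$\mathbb EV_i(P_i(Z))\le\mathbb E\langle e_i-\mathbb Ee_i,Z-e_i\rangle\le\mathbb E\langle e_i,Z\rangle. \tag{11}$$

Form $\widetilde U_i$ from $U_i$ and $V_i$ as in Proposition 3. Under the constraint $g+\frac32p=2y$,
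$$U_i(g)+\tfrac32V_i(p)=\Big[\frac{h(g)}{\sigma_j}+\tfrac32\psi_j^*(p)\Big]-\frac{2\langle a_i,y\rangle}{\sigma_j}+C_i$$
for a constant $C_i$. The bracket does not depend on $x$. At each $y$, a single minimizing sequence $(g_n,p_n)$ therefore serves all $x$. By (8) and $V_i\ge0$,
$$\sum_x\mathrm e^{-\widetilde U_i(y)}=\lim_n\sum_x\mathrm e^{-U_i(g_n)-\frac32V_i(p_n)}\le1.$$
We integrate against $\gamma$ and use (9) and the concavity of the logarithm:
$$\sum_x\mu(x)\log\frac{\int\mathrm e^{-\widetilde U_i}\mathrm d\gamma}{\int\mathrm e^{-U_i}\mathrm d\gamma}\le\log\frac1{\omega_j}\le j\log2.$$
Together with (3), (7), and (11), this shows that $v_i=tZ-\operatorname{prox}_{U_i}(tZ)$ satisfies, for every $t\in[0,1]$,
$$\sum_x\mu(x)\|v_i\|^2\le\tfrac{165}{16}k_j+5j\log2. \tag{12}$$

*Step 4: The error.* Let $\sigma$ lie in class $j$, let $\lambda\ge\sigma\ge\sigma_j$, and put $t=\sigma/\lambda$. By Proposition 1 and (10),
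$$\frac{d_\lambda(x,tZ)}\lambda\le\frac{d_{\sigma_j}(x,tZ)}{\sigma_j}\le|v_i|+|\mathbb Ee_i|.$$
We apply $(a+b)^2\le\frac43a^2+4b^2$, then (12), (7), and $j\le2^{j-1}$:
$$\frac{\mathcal E(R;\sigma,\lambda)}{\lambda^2}\le\frac{71}4k_j+\frac{20}3j\log2\le147\cdot2^{j-1}\le147\Big(1+\frac{r(\sigma)}{\sigma^2}\Big).$$

*Step 5: The general case.* Take finitely valued $X_m\to X$, almost surely and in $L_2$. Take increasing finite sets of noise levels that contain $1$ and exhaust the positive rationals. Let $R_m$ be the resulting regularizers. Replacing $X$ by $X_m$ changes $\sqrt{r(\sigma)}$ by at most $2\|X_m-X\|$.

The bound at $\sigma=\lambda=1$ shows that $\operatorname{prox}_{R_m}(0)$ is bounded. By the Arzelà–Ascoli theorem and Fact B, a subsequence of $\operatorname{prox}_{R_m}$ converges locally uniformly to $\operatorname{prox}_R$ for some convex $R$.

The convergence extends to every weight. Indeed, let $x=\operatorname{prox}_{\lambda R}(y)$ and $p=(y-x)/\lambda$. Then $x_m=\operatorname{prox}_{R_m}(x+p)\to x$ and $p_m=x+p-x_m\to p$. Since $\operatorname{prox}_{\lambda R_m}(x_m+\lambda p_m)=x_m$, nonexpansiveness gives $\operatorname{prox}_{\lambda R_m}(y)\to x$.

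Fatou's lemma now yields (2) for rational $\sigma\le\lambda$. Both $\sqrt{\mathcal E(R;\sigma,\lambda)}$ and $\sqrt{r(\sigma)}$ are $\sqrt N$-Lipschitz in $\sigma$, so (2) holds for all $\sigma\le\lambda$. ∎

## 4 Scalar Potentials

We now take $N=1$, which is the setting of [1, Proposition 4].

### 4.1 An Explicit Convex Potential

Let $\Phi$ be the Gaussian distribution function and $F_X^{-1}$ the quantile function of $X$. Define
$$Q=F_X^{-1}\circ\Phi,\qquad h(g)=\int_0^gQ(s)\,\mathrm ds,\qquad\phi=h^*.$$

**Proposition 4 (Quantile potential).** *For every $\sigma>0$, we have $\mathcal E(\phi;\sigma,\sigma)\le16\,r(\sigma)$.*

*Proof.* By scaling, we may take $\sigma=1$. With the notation of Proposition 2, put $G=S(Y)$ and $\widehat X=Y-G$. Both $\widehat X$ and $Q(G)$ are nondecreasing functions of $G$, and $Q(G)$ has the law of $X$. On the line, the monotone coupling minimizes the quadratic cost, so
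$$\|\widehat X-Q(G)\|\le\|\widehat X-X\|=\|e\|.$$
The nonexpansive map $\mathrm{Id}-\operatorname{prox}_\phi$ sends $Q(G)+G$ to $G$. Comparison with its value at $Y=\widehat X+G$ gives $|\widehat X-\operatorname{prox}_\phi(Y)|\le|\widehat X-Q(G)|$. Hence
$$\|\operatorname{prox}_\phi(Y)-X\|\le2\|e\|\le4\sqrt{r(1)}.\qquad∎$$

Suppose that $X$ takes the values $x_1<\dots<x_M$, and let $q_m=\Phi^{-1}(\mathbb P(X\le x_m))$ for $m<M$. Then $\operatorname{prox}_{\sigma\phi}$ is the linear spline through the points $(x_m+\sigma q_m,x_m)$ and $(x_{m+1}+\sigma q_m,x_{m+1})$, extended by constants. It belongs to the model class of [1] and is obtained by sorting.

### 4.2 Failure Under Weak Convexity

We call $(R,\lambda_1,\lambda_2)$ *$\rho$-admissible* if $\lambda_1,\lambda_2>0$ and both $\lambda_jR$ are $\rho$-weakly convex. The reweighted and the retrained denoisers then obey the same constraint.

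**Proposition 5 (Two atoms and two noise levels).** *Let $0<\rho<1$, $0<\sigma_1<\sigma_2$, and $K<\infty$. There is a two-valued $X$ such that every $\rho$-admissible triple satisfies $\mathcal E(R;\sigma_j,\lambda_j)>K\,r_\rho(\sigma_j)$ for at least one $j$.*

*Proof.* Scale so that $\sigma_1=1$, and fix $\eta>0$ with $\sigma_2(1-4\eta)>1$. For a large parameter $b$, put
$$A=\frac b{\rho(1-3\eta)}. \tag{13}$$
Let $X=A$ with probability $\varepsilon=\mathrm e^{-b^2/2}$, and $X=0$ otherwise.

The zero denoiser gives $r_\rho(\sigma_2)\le\varepsilon A^2$. At level $1$, take the potential $(1-\eta)\rho Ax-\frac\rho2x^2$ with domain $[0,A]$. Its proximal operator equals $0$ below $(1-\eta)\rho A$ and equals $A$ above $A-\eta\rho A$. The Gaussian tail bound gives $r_\rho(1)\le2A^2\varepsilon^{1+\eta^2}$.

Suppose that admissible triples achieve the factor $K$ at both levels as $b\to\infty$. Given $X=0$, their errors are $O(\varepsilon A^2)$ at both levels. Given $X=A$, their error at level $1$ tends to zero. Scalar proximal operators are nondecreasing, and $\mathbb P(Z>(1-\eta)b)/(\varepsilon A^2)\to\infty$. For large $b$, it follows that
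$$\big|\operatorname{prox}_{\lambda_jR}\big(\sigma_j(1-\eta)b\big)\big|\le1,\qquad|\operatorname{prox}_{\lambda_1R}(A)-A|\le1.$$
Apply (1) to these two proximal points, with $\beta=\rho/\max(\lambda_1,\lambda_2)$. This gives
$$\frac{\sigma_j(1-\eta)b-1}{\lambda_j}-\frac1{\lambda_1}\le\beta(A+2).$$
After division by $\rho A$, we obtain
$$\frac{\sigma_j(1-4\eta)-o(1)}{\lambda_j}-\frac{o(1)}{\lambda_1}\le\frac{1+o(1)}{\max(\lambda_1,\lambda_2)},\qquad j=1,2. \tag{14}$$
The case $j=1$ shows that $\lambda_2/\lambda_1$ is bounded. The case $j=2$, multiplied by $\lambda_2$, then gives $\sigma_2(1-4\eta)\le1+o(1)$, a contradiction. ∎

## 5 Limits of Reweighting in Higher Dimensions

### 5.1 The Price of a Weight Schedule

Let $\lambda:\Sigma\to(0,\infty)$ be a schedule on a nonempty set $\Sigma$ of noise levels. We define its distortion and its price by
$$\Delta=\sup_{\sigma,\sigma'\in\Sigma}\frac{\lambda(\sigma)/\sigma}{\lambda(\sigma')/\sigma'},\qquad \Pi=\sup_{N,\,X}\ \inf_{R\ \text{convex}}\ \sup_{\sigma\in\Sigma}\ \frac{\mathcal E(R;\sigma,\lambda(\sigma))}{r(\sigma)+\sigma^2}.$$
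The infimum allows $R$ to be trained jointly on all levels, with the schedule known.

**Theorem 2.** *Every schedule satisfies $\Delta^2\le\Pi\le150\,\Delta^2$. In particular, the schedule $\lambda\propto\sigma^2$ on $[\sigma_{\min},\sigma_{\max}]$ has a price of at least $(\sigma_{\max}/\sigma_{\min})^2$.*

*Proof.* For the upper bound, divide the regularizer of Theorem 1 by $\inf_\Sigma\lambda(\sigma)/\sigma$.

For the lower bound, fix $\sigma_1,\sigma_2\in\Sigma$ with weights $\lambda_1,\lambda_2$, and put $q=\lambda_1\sigma_2/(\lambda_2\sigma_1)$. Let $u_1,\dots,u_N$ be the canonical basis, $b=\sqrt{2\log N}$, and $\varepsilon=1/b$. Let $X=Nu_n$ with probability $\varepsilon/N$ for each $n$, and $X=0$ otherwise.

Soft thresholding at $\sigma b$ has an error of at most $\sigma^2\mathrm e^{-b^2/2}=\sigma^2/N$ on a zero coordinate, and at most $\sigma^2(1+b)^2$ on any coordinate. As $N\to\infty$, this gives
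$$r(\sigma)+\sigma^2\le(1+o(1))\,\sigma^2\varepsilon b^2.$$

Fix a finite $K>\Pi$, if there is one, and let $R$ achieve the ratio $K$. Let $I=\arg\max_nZ_n$, which is uniformly distributed, and let $Z'$ be an independent copy of $Z$. The errors
$$e=\operatorname{prox}_{\lambda_2R}(\sigma_2Z),\qquad e'=\operatorname{prox}_{\lambda_1R}(Nu_I+\sigma_1Z')-Nu_I$$
satisfy $\|e\|=o(b)$ and $\|e'\|^2\le(K+o(1))\sigma_1^2b^2$. The corresponding subgradients $p=(\sigma_2Z-e)/\lambda_2$ and $p'=(\sigma_1Z'-e')/\lambda_1$ have $L_2$ norms $O(\sqrt N)$.

By (1), $\langle Nu_I+e'-e,p'-p\rangle\ge0$. We take expectations and divide by $N$, which gives $\mathbb Ep'_I\ge\mathbb Ep_I-o(1)$. Since $\mathbb EZ'_I=0$ and $\mathbb EZ_I=(1-o(1))b$, it follows that
$$\|e'\|/\lambda_1\ge(1-o(1))\,\sigma_2b/\lambda_2 .$$
Thus $K\ge q^2$. Taking the supremum over $\sigma_1,\sigma_2$ completes the proof. ∎

In this example, the retrained denoiser is a soft threshold, while the lower bound covers every convex regularizer. The loss of the Bayesian rule therefore occurs within the pointwise model of [1], and no richer convex architecture removes it.

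### 5.2 The Price of Weak Convexity

In our last result, the weights may also depend on the distribution of $X$.

**Theorem 3.** *Let $0<\rho<1$ and $0<\sigma_1<\sigma_2$. There are $c,C>0$, depending only on $\rho$ and $\sigma_2/\sigma_1$, such that, for all large $N$,*
$$c\sqrt N\ \le\ \sup_X\ \inf_{(R,\lambda_1,\lambda_2)\ \rho\text{-admissible}}\ \max_{j=1,2}\ \frac{\mathcal E(R;\sigma_j,\lambda_j)}{r_\rho(\sigma_j)+\sigma_j^2}\ \le\ C\sqrt N.$$

*Proof.* Scale so that $\sigma_1=1$.

*Upper bound.* If $r_\rho(\sigma_2)\le\sqrt N$, take a nearly optimal $R$ at level $\sigma_2$, with $\lambda_2=1$ and $\lambda_1=1/\sigma_2$. By Proposition 1, its error at level $1$ is at most its error at level $\sigma_2$, which is $O(\sqrt N)$.

Otherwise, take a nearly optimal $R$ at level $1$, with $\lambda_1=\lambda_2=1$. Its proximal operator is $(1-\rho)^{-1}$-Lipschitz, so its error at level $\sigma_2$ is $O(N)$. In both cases, the ratio is $O(\sqrt N)$.

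*The example.* Fix $\eta$ as in the proof of Proposition 5. Random sign vectors and Hoeffding's inequality provide $M=\lfloor\mathrm e^{\eta^2N/4}\rfloor$ unit vectors with $\langle u_m,u_n\rangle\le\eta$ for $m\ne n$. Let $b=\sqrt{2\log M}$ and define $A$ by (13). Both are of order $\sqrt N$.

Let $I=\arg\max_m\langle Z,u_m\rangle$. By Fact C, for large $N$,
$$\mathbb E\langle Z,u_I\rangle\ge(1-\eta)b\ge(1-4\eta)\rho A. \tag{15}$$
With probability $N^{-1/2}$, draw $X$ from the law of $Au_I$. Otherwise, set $X=0$.

*Retraining.* The zero denoiser gives $r_\rho(\sigma_2)=O(\sqrt N)$. At level $1$, let $\Psi(0)=0$, $\Psi(Au_m)=(1-\eta)\rho A^2$, and $\Psi=+\infty$ elsewhere. We use the regularizer $\Psi^{**}-\frac\rho2|\cdot|^2$.

Its proximal operator maps $x+Z$ to the atom $x$ whenever $x$ maximizes $\langle\rho x+Z,\cdot\rangle-\Psi$. This is the case if
$$\max_m\langle Z,u_m\rangle\le(1-2\eta)\rho A$$
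and, when $x=Au_n$, also $\langle Z,u_n\rangle\ge-\eta\rho A$. These conditions fail with probability at most $M\mathrm e^{-(1+\eta)^2b^2/2}+\mathrm e^{-\eta^2b^2/2}$, which is exponentially small in $N$. The output is always within $2A$ of $x$, so $r_\rho(1)=o(1)$.

*Reweighting.* Suppose that admissible triples achieve a ratio $o(\sqrt N)$ along a sequence of dimensions. With $Z'$ an independent copy of $Z$, the errors
$$e_j=\operatorname{prox}_{\lambda_jR}(\sigma_jZ),\qquad e'=\operatorname{prox}_{\lambda_1R}(Au_I+Z')-Au_I$$
then have $L_2$ norms $o(\sqrt N)$. By (1), with $\beta=\rho/\max(\lambda_1,\lambda_2)$,
$$\Big\langle Au_I+e'-e_j,\ \frac{\sigma_jZ-e_j}{\lambda_j}-\frac{Z'-e'}{\lambda_1}\Big\rangle\le\beta\,|Au_I+e'-e_j|^2.$$
We take expectations and use $\mathbb E\langle u_I,Z'\rangle=0$ and the Cauchy–Schwarz inequality:
$$\frac{\sigma_jA\,\mathbb E\langle Z,u_I\rangle-o(N)}{\lambda_j}-\frac{o(N)}{\lambda_1}\le\beta\,\big(A^2+o(N)\big).$$
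Division by $\rho A^2$, together with (15), gives (14). We have already shown that (14) is contradictory. ∎

## 6 Conclusion

For convex regularizers, the reweighting mechanism of [1] can replace retraining over an unlimited range of noise levels at a bounded cost. This requires a weight comparable to the standard deviation of the noise. For weakly convex regularizers, no choice of weights has such a guarantee, which gives a reason to let the potential itself depend on the noise level, as is done in [8].

We have not optimized the constants $150$ and $16$, and we do not know whether the additive term in Theorem 1 is needed for $N>1$. The regularizer of that theorem is a general convex function, with no claim of a convolutional form or of efficient evaluation. Our lower bounds concern worst-case distributions and do not estimate the loss on natural images.

## Appendix: External Results

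**Fact A (Contractive transport).** Let $\mathrm e^{-W_0}$ and $\mathrm e^{-W_1}$ be probability densities on $\mathbb R^N$ with finite second moments. Suppose that $W_0,W_1$ are smooth, $\nabla^2W_0\preceq\mathrm I$, and $\nabla^2W_1\succeq\mathrm I$. Then the first density is pushed to the second by the gradient $T$ of a convex function [16]. This map is 1-Lipschitz [17, 18] and is a smooth diffeomorphism of $\mathbb R^N$ [19, Corollary 5]. In particular, $0\prec\nabla T\preceq\mathrm I$.

**Fact B (Proximal maps [20]).** A map is the proximal operator of a proper, lower-semicontinuous convex function if and only if it is nonexpansive and is the gradient of a convex function.

**Fact C (Gaussian maxima [21]).** The expected maximum of $M$ independent standard Gaussians is $(1+o(1))\sqrt{2\log M}$. By the Sudakov–Fernique inequality, unit vectors with pairwise inner products at most $\eta$ therefore satisfy $\mathbb E\max_m\langle Z,u_m\rangle\ge(1-o(1))\sqrt{2(1-\eta)\log M}$.
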